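# The Shortest Honest Confidence Bands for Image-on-Scalar Regression under Arbitrary Spatial Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far spatial smoothing can shorten voxelwise confidence intervals when images with $M$ voxels are regressed on the covariates of $n$ subjects. The intervals must cover all but a prescribed fraction of the voxels, whatever the coefficient maps. For every noise covariance, the shortest attainable length at each voxel is given by the doubly stochastic scaling of the entrywise squared covariance matrix, up to constants and a small exceptional set. We give an algorithm that turns any single fit into such a band without knowing the covariance. Its coverage holds in finite samples. Not knowing the covariance adds $n^{-1/2}$ standard errors to the length, and we prove that this cost is unavoidable. Hence order $\sqrt M$ subjects are necessary and sufficient to match a statistician who knows the covariance. Applied to graph-fused multivariate regression on 3D and 4D grids with short-range noise, the band has minimax length over total variation balls up to a factor $\sqrt{\log M}$. The percentile bootstrap in that setting can have coverage tending to zero.

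## A. Introduction

Neuroimaging and wearable-sensor studies record tens of thousands of outcomes on each of a few hundred subjects. The effect of a covariate is then a map, and smoothing can estimate it far more accurately than separate regressions at each voxel. Investigators also need error bars. These are harder to obtain, because smoothing introduces an unknown bias and the noise has an unknown, nonstationary spatial correlation.

Liu, Yan, Merikangas and Shou [1] proposed graph-fused multivariate regression (GFMR), which penalizes the total variation (TV) of the fitted images. Their theory concerns estimation under white noise. They used bootstrap bands for one-dimensional data and left feasible inference for 3D and 4D images as an open problem. Behind it lies a more basic question: how much of the accuracy gained by smoothing can be certified?

If every individual interval must have nominal coverage for all maps, only a constant factor can be gained over least squares (Remark 1). We therefore require that, with probability $1-\alpha$, at most a fraction $q$ of the intervals miss. This must hold for all maps, so a poorly chosen smoothing graph cannot invalidate the band.

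The answer is given by one system of equations. Let $\hat\theta$ be the least squares map, let $\tau_v$ be its standard error at voxel $v$, and let $r$ be the positive solution of
$$
r_v^2=\frac1M\sum_{u=1}^M\frac{\operatorname{Cov}(\hat\theta_u,\hat\theta_v)^2}{r_u^2},\qquad v=1,\dots,M. \tag{1}
$$
Around any fit with root mean squared error $\Delta$, we construct a valid band whose half-widths, outside a small fraction of voxels, are at most of order
$$
\Delta+r_v+\tau_v/\sqrt n .
$$
The algorithm knows neither $\Delta$ nor the covariance. The term $r_v$ is necessary for every covariance and at every true map, even if the covariance is known. The last term is necessary, in the worst case, if it is unknown.

To our knowledge, this is the first voxel-by-voxel characterization of optimal interval length for this coverage criterion under arbitrary covariance. Section D gives the algorithm and its coverage guarantee. Section E gives the matching bounds on length. Section F treats GFMR on 3D and 4D grids. Proofs are in the Appendix.

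## B. Other Relevant Works

Coverage averaged over locations goes back to Wahba [2]. Cai, Low and Ma [3] constructed adaptive bands that control the set of uncovered points, and Armstrong, Kolesár and Plagborg-Møller [4] obtained average coverage for shrinkage estimators from moments of the bias. For white noise, Li [5] showed that honest confidence balls can improve on least squares by at most a factor $M^{1/4}$. Robins and van der Vaart [6] built confidence sets around an arbitrary estimator by estimating its loss on independent data, and we use that idea.

The closest result for correlated noise is that of Blanchard and Fermanian [7]. They showed that the Frobenius norm of the covariance governs testing in Euclidean distance, with known or unknown covariance. This leads to one common width for all voxels, which can exceed $r_v$ by a factor of order $M^{1/4}$ on half of the image (Remark 2). For voxelwise intervals the norm itself has to be optimized and then learned from the data. Intervals that must all cover simultaneously are studied in [8].

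For TV denoising, Hütter and Rigollet [9] proved risk bounds on grids, and Zhang [10] proved elementwise bounds in two dimensions. Limit distributions and confidence intervals have recently been obtained in one dimension [11, 12].

Several tools are borrowed. Equation (1) is a symmetric matrix scaling problem [13, 14]. Bounding a parameter by the largest of a few replicate statistics follows the HulC method [15]. Orthogonal splitting of Gaussian data is described in [16]. Our rule of raising weights until they freeze resembles parallel algorithms for positive linear programs [17]. Matching characteristic functions at low frequencies, as in Theorem 5(b), is a device of Cai and Jin [18].

## C. Notations and Operations

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\ell_1}$ for the entrywise $\ell_1$ norm, $\preceq$ for the positive semidefinite order, and $s\wedge t=\min(s,t)$. The length of an interval $I$ is $|I|$. The distance between probability laws is $\sup_A|P(A)-P'(A)|$. By Pinsker's inequality it is at most $\sqrt{\mathrm{KL}/2}$. Positive constants $c,C$ may change between appearances.

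## D. Model and Inference

### D.1 Regression Model

We observe
$$
Y=X\Gamma+E\in\mathbb R^{n\times M},
$$
where $X\in\mathbb R^{n\times p}$ has rank $p$ and the rows of $E$ are independent $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is any covariance matrix with positive diagonal. The target is the map $\theta=\Gamma^\top\gamma$ for a fixed nonzero contrast $\gamma\in\mathbb R^p$. Put
$$
\nu=\gamma^\top(X^\top X)^{-1}\gamma,\qquad \beta=(X^\top X)^{-1}\gamma/\nu,\qquad \tau_v^2=\nu\Sigma_{vv}.
$$
The least squares map has covariance $\nu\Sigma$.

**Definition 1 (Honest band).** A family of intervals $I_1(Y),\dots,I_M(Y)$ is $(q,\alpha)$-*honest for* $\Sigma$ if
$$
P_{\Gamma,\Sigma}\big(\#\{v:\theta_v\notin I_v\}\le qM\big)\ge1-\alpha\quad\text{for every }\Gamma .
$$

**Remark 1.** Suppose instead that $P(\theta_v\in I_v)\ge1-\alpha$ for every $\Gamma$. Adding $t\beta\Sigma_{v\cdot}/\Sigma_{vv}$ to $\Gamma$ moves $\theta_v$ by $t$ and moves the law of $Y$ by at most $|t|/(2\tau_v)$. Thus $P(\theta_v+t\in I_v)\ge1-\alpha-|t|/(2\tau_v)$. Integrating over $t$, as in Pratt [19], gives $\mathbb E|I_v|\ge2(1-\alpha)^2\tau_v$ at every $\Gamma$.

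### D.2 Algorithm

Choose $J\ge2$ with $(J+1)2^{-J}\le\alpha$. For $\alpha=0.05$, $J=8$ suffices. Assume $N=n-(J+1)p\ge0$.

There is an orthogonal matrix $O$ such that $OX$ consists of $J+1$ copies of $\{X^\top X/(J+1)\}^{1/2}$ followed by $N$ zero rows, because this stacked matrix has the same Gram matrix as $X$. Since $OE$ has the law of $E$, the rows of $OY$ provide the following mutually independent objects:

- least squares estimates $\hat\Gamma_0,\dots,\hat\Gamma_J$, with $Z_j=\hat\Gamma_j^\top\gamma\sim\mathcal N(\theta,(J+1)\nu\Sigma)$;
- noise images $e_1,\dots,e_N\sim\mathcal N(0,\Sigma)$.

A *pilot* $\tilde\theta$ is any function of $\hat\Gamma_0$ and the noise images. Its realized error is $\Delta^2=M^{-1}\|\tilde\theta-\theta\|^2$. For a graph with incidence matrix $D\in\mathbb R^{M\times m}$, the GFMR pilot is $\tilde\Gamma^\top\gamma$, where
$$
\tilde\Gamma=\arg\min_{\Gamma'}\ \tfrac12\|X\hat\Gamma_0-X\Gamma'\|_F^2+\lambda\|X\Gamma' D\|_{\ell_1}. \tag{2}
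$$

**Algorithm 1.** *Input:* a pilot $\tilde\theta$, a fraction $q$, and a positive integer $L\le N/8$.

1. Let $s_v^2=L^{-1}\sum_{i\le L}e_{iv}^2$. Set $a_v=1/s_v^2$ and $T=\lfloor\log_2(N/(8L))\rfloor$. Declare all voxels active.
2. For $t=0,\dots,T-1$, take two unused batches of $k_t=\lceil L2^{(t+T)/2}\rceil$ noise images, with second moment matrices $\hat\Sigma$ and $\hat\Sigma'$. For each active $v$ compute
$$\hat\rho_v=\frac{a_v}{M}\sum_u a_u\hat\Sigma_{uv}\hat\Sigma'_{uv}.$$
Freeze the active voxels with $\hat\rho_v\ge1$. Then double $a_v$ at those still active.
3. Set $b_v=L\nu/a_v$.
4. For $h$ in the grid $\{(2^i-1)\min_vb_v:i\ge0\}$, let
$$U(h)=\max_{1\le j<k\le J}\frac1M\sum_v\frac{(Z_{jv}-\tilde\theta_v)(Z_{kv}-\tilde\theta_v)}{b_v+h}.$$
Let $\hat h$ be the smallest grid point such that $U(h)<1$ at all grid points $h\ge\hat h$.
5. *Output:* $I_v=[\tilde\theta_v-w_v,\tilde\theta_v+w_v]$, where $w_v^2=(b_v+\hat h)/q$.

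Steps 1–3 learn the shape of the band, and Step 4 widens it to absorb the error of the pilot. The number of noise images used is $L+2\sum_tk_t\le7L2^T\le N$. Step 4 is a finite search, since $U(h)<1$ once $h$ exceeds every numerator.

Step 2 can be computed from the $k_t\times k_t$ matrix of $a$-weighted inner products between the two batches. It takes $O(N^2M)$ operations in total and forms no $M\times M$ matrix. The smoother is run once.

**Theorem 1 (Coverage).** For every pilot and every $L$, Algorithm 1 is $(q,\alpha)$-honest for every $\Sigma$. More generally, Steps 4–5 give this guarantee for any positive $b$, provided that $Z_1,\dots,Z_J$ are independent and symmetric about $\theta$ conditionally on $(\tilde\theta,b)$.

The second statement covers independent symmetric subject errors, including heavy-tailed and heteroscedastic ones. In that case one computes the $Z_j$ from disjoint groups of subjects with full-rank designs, and $(\tilde\theta,b)$ from the remaining subjects.

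## E. Theoretical Results

**Definition 2 (Resolution map).** The *resolution map* is the vector $r\in(0,\infty)^M$ that solves (1), that is, $r_v^2=\nu^2M^{-1}\sum_u\Sigma_{uv}^2/r_u^2$ for all $v$.

**Lemma 1.** The resolution map exists, is unique, and satisfies $M^{-1/4}\tau_v\le r_v\le\tau_v$.

**Remark 2.** If the squared correlations have the same row sum $\varrho$ at every voxel, as for stationary noise on a torus, then $r_v=\tau_v(\varrho/M)^{1/4}$.

In general $r_v$ is not determined by its row sum. Take $\nu=1$, unit variances, and $\Sigma_{uv}=f_uf_v$ for $u\ne v$, where $|f_v|\le1$ and $M^{-1}\sum f_v^2\ge1/2$. Equation (1) reads $r_v^2=Sf_v^2+(1-f_v^4)/(Mr_v^2)$ with $S=M^{-1}\sum f_u^2/r_u^2$. The bounds $Sf_u^2\le r_u^2\le1$ give $1/2\le S\le1$. Hence
$$r_v\asymp|f_v|+M^{-1/4}.$$
The row-sum formula would give $|f_v|^{1/2}+M^{-1/4}$, and a Euclidean confidence ball would give order one everywhere.

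Our main results are the next three theorems. Their constants do not depend on $M$, $X$, $\Gamma$ or $\Sigma$.

**Theorem 2 (Attainable length).** Fix $J$ and $\varepsilon\in(0,1)$. There are $L$ and $C$, depending only on $J$ and $\varepsilon$, such that for every pilot each of the following holds with probability at least $1-\varepsilon$.

(a) If $N\ge8L$, Algorithm 1 satisfies
$$q\,w_v^2\le4\Delta^2+C\left(r_v^2+\frac{\tau_v^2}{N}\right)$$
at all but $\varepsilon M$ voxels.

(b) If $\Sigma$ is known and Steps 1–3 are replaced by $b_v=Lr_v^2$, then $q\,w_v^2\le4\Delta^2+Cr_v^2$ at every voxel.

(c) If Steps 1–3 are replaced by a constant $b_v=b>0$, then $q\,w_v^2\le4\Delta^2+2b+C\nu\|\Sigma\|_F/M$ at every voxel.

**Theorem 3 (Lower bound for every covariance).** Let $\varepsilon\in(0,1)$ and $\kappa=\varepsilon^{5/2}/2$. Fix any $\Sigma$ and any band that is $(q,\alpha)$-honest for this $\Sigma$. Then for every $\Gamma$,
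$$
P_{\Gamma,\Sigma}\big(\#\{v:|I_v|<\kappa r_v\}\le(q+\varepsilon)M\big)\ge1-\alpha-\varepsilon .
$$

**Remark 3.** The competing band may depend on $\Sigma$ and may be designed to be short at one particular $\Gamma$. Theorem 2(b), with the constant pilot $\Gamma^\top\gamma$, attains order $r_v$ at that $\Gamma$. Thus $r_v$ is the exact order of the shortest honest interval. An exceptional set is unavoidable, because a band may spend its allowance of misses on intervals of length zero.

**Theorem 4 (Cost of an unknown covariance).** There is an absolute constant $c>0$ with the following property. Let $q+\alpha\le1/4$, and let a band be $(q,\alpha)$-honest for every $\Sigma$. Then for every $\Gamma$ there is a $\Sigma$ such that
$$
\mathbb E_{\Gamma,\Sigma}\,\#\big\{v:\ r_v=M^{-1/4}\tau_v\ \text{ and }\ |I_v|\ge c\,\tau_v/\sqrt n\big\}\ge M/5 .
$$

Combining Theorems 2 and 4 with Lemma 1 gives the sample size needed for adaptation.

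**Corollary 1.** Let $q+\alpha\le1/4$ and $n\ge\max\{2(J+1)p,16L\}$.

(a) If $n\ge\sqrt M$, the term $\tau_v^2/N$ can be removed from Theorem 2(a).

(b) If $n/\sqrt M\to0$, no band that is honest for all $\Sigma$ can have, for every $\Sigma$, lengths $O(r_v)$ at 90% of the voxels with probability 0.95. This is so even at a single prescribed $\Gamma$.

**Remark 4.** Consistent estimation of a general $\Sigma$ in operator norm requires $n\gg M$, so adaptation needs far fewer subjects than covariance estimation. The cost in Theorem 4 comes from nonstationarity. For stationary noise on a torus, $\nu\|\Sigma\|_F/M=r_v^2$, and Theorem 2(c) with small $b$ is optimal without any noise images.

## F. 3D and 4D Imaging

Let the graph be a cubic grid of dimension $d\ge3$ with $M\ge2$ vertices. Scale the contrast so that $\nu=1/n$. Assume that for some constant $B$,
$$
\sigma^2I\preceq\Sigma\preceq B\sigma^2I,\qquad \max_i\{X(X^\top X)^{-1}X^\top\}_{ii}\le B/n .
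$$
Write $\tau=\sigma/\sqrt n$. The ball associated with the GFMR penalty is
$$\mathcal T(V)=\{\Gamma:\|X\Gamma D\|_{\ell_1}\le nMV\}.$$

**Theorem 5 (Minimax length on TV balls).** For $\varepsilon\in(0,1)$ there are constants $c,C,C_0$, depending only on $d,B,J,\varepsilon$, such that the following hold.

(a) Use the pilot (2) with $\lambda=C_0\tau\sqrt{\log M}$, and Steps 4–5 with $b_v=\tau^2/M$. For every $V\ge0$ and $\Gamma\in\mathcal T(V)$, with probability at least $1-\varepsilon$,
$$q\,w_v^2\le C\left(\frac{\tau^2}{\sqrt M}+\tau V\sqrt{\log M}\right)\quad\text{for all }v.$$

(b) For every $0\le V\le\tau$ and every band that is $(q,\alpha)$-honest for $\Sigma$, there is a $\Gamma\in\mathcal T(V)$ at which, with probability at least $1-\alpha-\varepsilon$,
$$|I_v|^2\ge c\left(\frac{\tau^2}{\sqrt M}+\frac{\tau V}{\sqrt{\log M}}\right)\quad\text{for all but }(q+\varepsilon)M\text{ voxels}.$$

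The band in (a) does not use $V$, and its length is within a factor of order $\sqrt{\log M}$ of optimal for all $V\le\tau$. By Theorem 1, it remains honest when the assumptions of this section fail.

The next result shows that a faster bootstrap would not have solved the problem.

**Proposition 1 (Failure of the bootstrap).** Let $d\ge3$, $X=\mathbf 1_n$, $\gamma=1$ and $\Sigma=I$. Let $\theta=0$ on a set $R$ of interior vertices of the grid, and $\theta_v\ge\lambda(2d+\sqrt{\log M})$ elsewhere. Resample subjects and refit GFMR with parameter $\lambda$. At every $v\in R$, the 95% percentile interval covers $\theta_v$ with probability at most $C_d/(\lambda\sqrt n)$.

In this model the GFMR fit lies within $2d\lambda$ of the sample mean at each voxel. It can therefore improve on least squares by an unbounded factor only if $\lambda\sqrt n\to\infty$. In that regime the bootstrap declares almost all the null voxels significant.

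## G. Conclusion

Equation (1) determines the shortest honest intervals for every noise covariance. A band of that length, plus the error of the fit, can be computed from one fit without knowing the covariance once $n$ is of order $\sqrt M$. With fewer subjects, the worst-case additional length is of order $\tau_v/\sqrt n$.

The length bounds assume Gaussian errors, although coverage needs only symmetry. We have not determined the sharp dependence on $q$ and $\alpha$, and Theorem 5 leaves a logarithmic gap. The constants in the proofs are conservative, and we have not tested the procedure on data.

## Appendix

For a nonnegative vector $a$, write $A=\operatorname{diag}(a)$ and
$$
\rho_v(a)=\frac{a_v}M\sum_ua_u\Sigma_{uv}^2,\qquad \mathcal E(a,a')=\frac1{M^2}\sum_{u,v}a_ua'_v\Sigma_{uv}^2,\qquad\mathcal E(a)=\mathcal E(a,a).
$$
The form $\mathcal E$ is positive semidefinite by the Schur product theorem. Both $\rho_v(a)$ and $\mathcal E(a)$ are nondecreasing in each coordinate of $a$. Moreover,
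$$
\mathcal E(a)=\frac1M\sum_v\rho_v(a)=\frac{\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2}{M^2},\qquad A\Sigma A\preceq M\sqrt{\mathcal E(a)}\,A. \tag{3}
$$
The last inequality holds because $A^{1/2}\Sigma A^{1/2}$ has Frobenius norm $M\sqrt{\mathcal E(a)}$. We also write
$$\delta=\theta-\tilde\theta,\qquad \ell(h)=\frac1M\sum_v\frac{\delta_v^2}{b_v+h}.$$

### Proofs in Section D

#### Proof of Theorem 1

Condition on $(\tilde\theta,b)$. A missed voxel has $\delta_v^2/(b_v+\hat h)>1/q$, so it suffices to show that $\ell(\hat h)\le1$ with probability at least $1-\alpha$. This is automatic if $\ell(0)\le1$. Otherwise let $h_0$ be the largest grid point with $\ell(h_0)>1$. If $U(h_0)\ge1$, then $\hat h>h_0$ and $\ell(\hat h)\le1$.

By symmetry, we may write $Z_j=\theta+\chi_j\xi_j$, where the $\chi_j$ are independent fair signs, independent of the $\xi_j$. Condition also on the $\xi_j$. For each pair $j<k$, the corresponding term of $U(h_0)$ averages to $\ell(h_0)>1$ over the four values of $(\chi_j,\chi_k)$. At least one of these values therefore forces $U(h_0)>1$.

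Consequently, the set of sign vectors with $U(h_0)<1$ omits a pattern on every pair of coordinates. By Sauer's lemma [20], such a subset of $\{\pm1\}^J$ has at most $J+1$ elements. Its probability is at most $(J+1)2^{-J}\le\alpha$. ∎

### Proofs in Section E

#### Proof of Lemma 1

The function $\frac M2\mathcal E(a)-\sum_v\log a_v$ is strictly convex on $(0,\infty)^M$. It diverges at the boundary and at infinity, since $\mathcal E(a)\ge M^{-2}\sum_va_v^2\Sigma_{vv}^2$. It therefore has a unique critical point $a^*$, characterized by $\rho_v(a^*)=1$ for all $v$. This is equation (1), with
$$a_v^*=\nu/r_v^2,\qquad\mathcal E(a^*)=1.$$
Keeping only the term $u=v$ in (1) gives $r_v^4\ge\tau_v^4/M$. By (3), $\Sigma^{1/2}A^*\Sigma^{1/2}\preceq MI$. Hence $1/a_v^*=(\Sigma A^*\Sigma)_{vv}/M\le\Sigma_{vv}$, which is $r_v\le\tau_v$. ∎

#### Proof of Theorem 2

We analyze the learning and calibration steps separately.

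**Lemma 2.** Let $\Lambda=576/\varepsilon$. If $L$ is large enough in terms of $\varepsilon$, then with probability at least $1-\varepsilon/2$ the final weights of Step 2 satisfy $\mathcal E(a)\le\Lambda$ and
$$
\frac\nu{a_v}\le\frac{6\sqrt\Lambda}\varepsilon\,r_v^2+\frac{32L}{N}\,\tau_v^2
$$
at all but $\varepsilon M$ voxels.

*Proof.* **Initialization.** The ratio $x_v=\Sigma_{vv}/s_v^2$ has the law of $L/\chi^2_L$, so $\mathbb E|x_v-1|\to0$ as $L\to\infty$. By Markov's inequality, for large $L$ the following event has probability at least $1-\varepsilon/6$: the average of the $x_v$ is at most 2, and $x_v\in[1/2,2]$ at all but $\varepsilon M/3$ voxels. Condition on a first batch in this event.

Let $a^t$ be the weights at the start of round $t$, so that $a=a^T$, and put $\rho_v^t=\rho_v(a^t)$. Let $t_v$ be the round in which $v$ freezes, with $t_v=T$ if it never does. Then
$$a_v^t=2^{t\wedge t_v}/s_v^2,\qquad \rho_v^0\le2x_v,\qquad\rho_v^t\le\rho_v^{t+1}\le4\rho_v^t.$$
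If $t\wedge t_u\le t\wedge t_v$, neither $a_u$ nor $a_v$ changes between times $t\wedge t_v$ and $t$. Assigning each pair of voxels to the member that freezes later therefore gives
$$
\mathcal E(a^t)\le\frac2M\sum_v\rho_v^{\,t\wedge t_v}. \tag{4}
$$

**Variance in one round.** Let $\bar t$ be the first $t$ with $\mathcal E(a^t)>\Lambda$, or $T$ if there is none. Put $\eta=\sqrt\Lambda/L$ and $\eta_t=\eta2^{(t-T)/2}$, and assume $\eta\le1/100$. Consider a round $t<\bar t$ and an active voxel $v$, and condition on the past.

The $v$th columns $y,y'$ of $\hat\Sigma,\hat\Sigma'$ are independent. Each has mean $\mu=\Sigma_{\cdot v}$ and covariance
$$\Psi=(\Sigma_{vv}\Sigma+\mu\mu^\top)/k_t\preceq2\Sigma_{vv}\Sigma/k_t.$$
With $A=\operatorname{diag}(a^t)$, the statistic $\hat\rho_v=a_v^t\,y^\top Ay'/M$ has mean $\rho_v^t$. By (3),
$$
\operatorname{Var}(y^\top Ay')=2\mu^\top A\Psi A\mu+\operatorname{tr}(A\Psi A\Psi)\le\frac{4\Sigma_{vv}M\sqrt\Lambda}{k_t}\,\mu^\top A\mu+\frac{4\Sigma_{vv}^2M^2\Lambda}{k_t^2}.
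$$
Since $a_v^t\Sigma_{vv}\sqrt\Lambda/k_t\le\eta_tx_v$, we obtain
$$
\operatorname{Var}(\hat\rho_v)\le4\eta_tx_v\rho_v^t+4\eta_t^2x_v^2. \tag{5}
$$

**Late freezing.** If $\rho_v^t\ge2(1+x_v)$, then (5) and Chebyshev's inequality bound the probability of not freezing by $8\eta+4\eta^2\le1/8$.

Suppose $\rho_v^t$ reaches $2(1+x_v)$ by time $\bar t\wedge t_v$. When it first does so, it is at most $8(1+x_v)$. The conditional probability that $\bar t\wedge t_v$ is at least $j$ rounds later is at most $8^{-j}$. Whether or not this level is reached, it follows that
$$
\mathbb E\rho_v^{\,\bar t\wedge t_v}\le8(1+x_v)\sum_{j\ge0}4^j8^{-j}=16(1+x_v).
$$
By (4), $\mathbb E\,\mathcal E(a^{\bar t})\le96$. Therefore
$$P(\mathcal E(a)>\Lambda)=P(\mathcal E(a^{\bar t})>\Lambda)\le\varepsilon/6.$$

**Early freezing.** Call $v$ *premature* if $x_v\le2$, $t_v<\bar t$ and $\rho_v^{t_v}<1/2$. By (5), this has probability at most $\sum_{t<T}(16\eta_t+64\eta_t^2)\le42\eta$. For large $L$, with probability at least $1-\varepsilon/6$, at most $\varepsilon M/3$ voxels are premature.

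**Comparison with $a^*$.** On the intersection of these events, $\bar t=T$. By Cauchy–Schwarz,
$$
\frac1M\sum_v\frac{a_v^*}{a_v}\rho_v(a)=\mathcal E(a^*,a)\le\sqrt\Lambda .
$$
At most $\varepsilon M/3$ of the summands exceed $3\sqrt\Lambda/\varepsilon$. Discard those voxels, the premature ones, and those with $x_v\notin[1/2,2]$.

A remaining voxel that froze has $\rho_v(a)\ge1/2$, so $\nu/a_v\le6\sqrt\Lambda\,r_v^2/\varepsilon$. One that never froze has $\nu/a_v=\nu s_v^22^{-T}\le32L\tau_v^2/N$. ∎

**Lemma 3.** Condition on $(\tilde\theta,b)$. Let $h^*\ge2\Delta^2$ be a grid point, let $\bar a_v=1/(b_v+h^*)$, and suppose that $F=(J+1)\nu\sqrt{\mathcal E(\bar a)}\le1$. Then $P(\hat h>h^*)\le CJ^2F^2$ for an absolute constant $C$.

*Proof.* Fix $j<k$. The vectors $\xi=Z_j-\theta$ and $\xi'=Z_k-\theta$ are independent with covariance $\Sigma'=(J+1)\nu\Sigma$. Put
$$W_v=\bar a_v\{\delta_v(\xi_v+\xi'_v)+\xi_v\xi'_v\}/M.$$
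For $h\ge h^*$, the $(j,k)$ term of $U(h)$ equals
$$
\ell(h)+\sum_v\frac{b_v+h^*}{b_v+h}\,W_v,\qquad\text{where }\ell(h)\le\tfrac12 .
$$
Order the voxels by decreasing $b_v$. The multipliers of $W_v$ are then nonincreasing and lie in $[0,1]$. By Abel summation, the sum is at most $\max_i|W_1+\dots+W_i|$, simultaneously for all $h\ge h^*$.

Let $S$ be a set of voxels, and let $\bar A_S$ be diagonal with entries $\bar a_v\mathbf 1\{v\in S\}$. By (3),
$$
\mathbb E\Big(\sum_{v\in S}W_v\Big)^2=\frac{2\delta^\top\bar A_S\Sigma'\bar A_S\delta+\sum_{u,v\in S}\bar a_u\bar a_v(\Sigma'_{uv})^2}{M^2}\le\sum_{v\in S}g_v,
$$
where
$$g_v=\frac{2F\bar a_v\delta_v^2}{M}+\frac{\bar a_v}{M^2}\sum_{u=1}^M\bar a_u(\Sigma'_{uv})^2,\qquad \sum_vg_v=2F\ell(h^*)+F^2\le2F.$$
A polynomial of degree at most two in Gaussian variables has $L^4$ norm at most three times its $L^2$ norm [21, Theorem 5.10]. Thus $\mathbb E(\sum_SW_v)^4\le(9\sum_Sg_v)^2$.

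Billingsley's maximal inequality [22, Theorem 10.2] states that such a bound for all blocks of consecutive indices implies
$$P\Big(\max_i|W_1+\dots+W_i|\ge x\Big)\le Cx^{-4}\Big(9\sum_vg_v\Big)^2.$$
Take $x=1/2$ and sum over the pairs $j<k$. ∎

We now prove the theorem. For (a), let $h^*$ be the smallest grid point that is at least $2\Delta^2$. Then $h^*\le4\Delta^2+\min_vb_v$. On the event of Lemma 2, $\bar a\le a/(L\nu)$ gives $F\le(J+1)\sqrt\Lambda/L$. For large $L$, Lemma 3 gives $\hat h\le h^*$ with conditional probability at least $1-\varepsilon/2$. In that case $qw_v^2\le4\Delta^2+2L\nu/a_v$, and Lemma 2 gives the claim.

Part (b) is the same argument with $a^*$ in place of $a$. For (c), take the smallest grid point $h^*\ge2\Delta^2+L\nu\|\Sigma\|_F/M$. Then $F\le(J+1)/L$ and $h^*\le4\Delta^2+2L\nu\|\Sigma\|_F/M+b$, and Lemma 3 applies. ∎

#### Proof of Theorem 3

We perturb every $\theta_v$ by order $r_v$ while barely changing the law of the data. Let
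$$Q=\frac\varepsilon M\Sigma^{1/2}A^*\Sigma^{1/2},\qquad\zeta=\sqrt\nu\,\Sigma^{1/2}Q^{1/2}g,\qquad g\sim\mathcal N(0,I_M).$$
By (3) and the definition of $a^*$,
$$\|Q\|_F=\varepsilon,\qquad\operatorname{Var}(\zeta_v)=\varepsilon\nu(\Sigma A^*\Sigma)_{vv}/M=\varepsilon r_v^2.$$

Consider the random parameter $\Gamma+\beta\zeta^\top$, whose target is $\theta+\zeta$. The vector $\mathbf u=\sqrt\nu X\beta$ has unit length, and the data can be represented as
$$
Y=X\Gamma+\mathbf u(\Sigma^{1/2}z)^\top+(I-\mathbf u\mathbf u^\top)E,\qquad z=Q^{1/2}g+g',
$$
where $g'\sim\mathcal N(0,I_M)$ and $g,g',E$ are independent. The data under $\Gamma$ have the same representation with $z=g'$. In terms of the eigenvalues $\lambda_i$ of $Q$,
$$
\mathrm{KL}\big(\mathcal N(0,I+Q),\mathcal N(0,I)\big)=\tfrac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\varepsilon^2/4 .
$$
The two laws of $Y$ are therefore within distance $\varepsilon/2$.

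In the perturbed model, condition on $(z,E)$, which determines the band. The conditional law of $g$ is Gaussian with covariance $(I+Q)^{-1}\succeq I/2$. Thus $\theta_v+\zeta_v$ has conditional density at most $1/(r_v\sqrt{\pi\varepsilon})$.

Call $I_v$ *short* if $|I_v|<\kappa r_v$. A short interval covers with conditional probability at most $\varepsilon^2/2$. By Markov's inequality, more than $\varepsilon M$ short intervals cover with probability at most $\varepsilon/2$. By honesty, more than $qM$ intervals miss with probability at most $\alpha$.

So, with probability at least $1-\alpha-\varepsilon/2$, at most $(q+\varepsilon)M$ intervals are short. This event depends only on $Y$, and its probability under $\Gamma$ is smaller by at most $\varepsilon/2$. ∎

#### Proof of Theorem 4

We mix voxels that require long intervals with voxels that do not, in such a way that the data cannot tell them apart. Let $\varepsilon=1/100$ and $k=2n^2/\varepsilon^2$.

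Label each voxel *free* or *linked* by an independent fair coin. Give each linked voxel an independent loading $f_v\sim\mathcal N(0,I_k/k)$, and set $\Sigma_{uv}=f_u^\top f_v$ for linked $u,v$. Free voxels have unit variance and are uncorrelated with all others. By (1), a free voxel has $\tau_v=\sqrt\nu$ and $r_v=M^{-1/4}\tau_v$.

Expectations below include this random choice of $\Sigma$. With $\kappa$ as in Theorem 3, let
$$S=\Big\{v:|I_v|^2<\kappa^2\varepsilon\nu/(2\sqrt k)\Big\}.$$

**Few linked voxels lie in $S$.** Since $\mathcal E(a^*)=1$, the $k\times k$ matrix $\sum_{v\text{ linked}}a_v^*f_vf_v^\top$ has Frobenius norm at most $M$. Bounding its trace gives
$$\sum_{v\text{ linked}}\tau_v^2/r_v^2\le M\sqrt k.$$
Hence at most $\varepsilon M$ linked voxels have $r_v^2<\varepsilon\tau_v^2/\sqrt k$. Also, $P(\|f_v\|^2<1/2)\le8/k\le\varepsilon$.

Outside these two exceptional sets, a linked voxel in $S$ has $|I_v|<\kappa r_v$. Theorem 3, applied to each realized $\Sigma$, bounds the expected number of such voxels by $(q+\alpha+2\varepsilon)M$. Thus
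$$\mathbb E\#\{v\in S:v\text{ linked}\}\le(q+\alpha+4\varepsilon)M.$$

**The labels are hidden.** Let $\Phi$ be an $n\times k$ standard Gaussian matrix, and realize the noise column of a linked voxel as $\Phi f_v$. Given $\Phi$, the pairs consisting of a label and its noise column are independent across voxels. A free column has law $\mathcal N(0,I_n)$, and a linked column has law $\mathcal N(0,W)$ with $W=\Phi\Phi^\top/k$.

These two laws are within distance $2\|W-I\|_F$. This is trivial if $\|W-I\|_F>1/2$. Otherwise it follows from Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Conditioning on $\Phi$ and the other columns gives
$$
P(v\in S,\ v\text{ free})-P(v\in S,\ v\text{ linked})\le\mathbb E\|W-I\|_F\le\sqrt{n(n+1)/k}\le\varepsilon .
$$

The expected number of free voxels outside $S$ is therefore at least $(\frac12-q-\alpha-5\varepsilon)M\ge M/5$. Some realization of $\Sigma$ attains at least this average. Since $\sqrt k=100\sqrt2\,n$, each such voxel has $|I_v|\ge c\tau_v/\sqrt n$. ∎

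### Proofs in Section F

#### Proof of Theorem 5

**(a)** Summing the leverages shows that $p\le B$. Put $\tilde E=X(\hat\Gamma_0-\Gamma)$, $\Xi=X(\tilde\Gamma-\Gamma)$ and $\Pi=\mathbf 1\mathbf 1^\top/M=I-DD^\dagger$. We have
$$\tilde E=\sqrt{J+1}\,X(X^\top X)^{-1/2}E_0,$$
where $E_0$ has $p$ independent $\mathcal N(0,\Sigma)$ rows. The rows of $X(X^\top X)^{-1/2}$ have norm at most $\sqrt{B/n}$.

For $d\ge3$, the columns of $(D^\dagger)^\top$ have Euclidean norm at most a constant $C_d$ [9, Proposition 6]. Gaussian tail bounds and a union bound over the $m\le dM$ columns show that, with probability at least $1-\varepsilon/2$, all entries of $\tilde E(D^\dagger)^\top$ are at most $\lambda$ in absolute value and $\|\tilde E\Pi\|_F^2\le C\sigma^2$.

On this event, comparing the objective (2) at $\tilde\Gamma$ and $\Gamma$ gives
$$
\begin{aligned}
\tfrac12\|\Xi\|_F^2&\le\langle\tilde E\Pi,\Xi\rangle+\langle\tilde E(D^\dagger)^\top,\Xi D\rangle+\lambda\|X\Gamma D\|_{\ell_1}-\lambda\|X\tilde\Gamma D\|_{\ell_1}\\
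&\le\|\tilde E\Pi\|_F\|\Xi\|_F+2\lambda nMV .
\end{aligned}
$$
Hence $\Delta^2\le\nu\|\Xi\|_F^2/M\le C\tau^2/M+8\lambda V$. Now apply Theorem 2(c) with $\varepsilon/2$, using $\nu\|\Sigma\|_F/M\le B\tau^2/\sqrt M$.

**(b)** It suffices to prove the bound with each of the two terms separately. Theorem 3 at $\Gamma=0$ and Lemma 1 give the first term.

For the second, choose units in which $\tau=1$, assume $V>0$, and consider $\Gamma=\beta\theta^\top$. Since $\|X\beta\|=\sqrt n$, we have $\Gamma\in\mathcal T(V)$ whenever $2d\|\theta\|_{\ell_1}\le MV$. Since $\Sigma\succeq\sigma^2I$, the data can be generated from $y\sim\mathcal N(\theta,I_M)$ and independent noise whose law does not involve $\theta$.

Fix a real, even Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$. Put
$$\Omega=2\sqrt{\log(12M/\varepsilon)},\qquad \psi_\Omega(x)=\Omega\psi(\Omega x),\qquad t=c_1V/\Omega,$$
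where $c_1$ is a small constant. Let $\mu_0$ and $\mu_1$ be the positive and negative parts of the measure $\frac t2\psi_\Omega''(x)\,dx$. Then $\int|x|\,d\mu_i\le Ct\Omega=Cc_1V$, and
$$
\int(e^{i\omega x}-1)\,(\mu_0-\mu_1)(dx)=-t\omega^2/2\qquad\text{for }|\omega|\le\Omega .
$$

Let $\pi_0$ be the compound Poisson law with jump measure $\mu_0$. Let $\pi_1$ be the compound Poisson law with jump measure $\mu_1$, convolved with $\mathcal N(0,t)$. Their characteristic functions agree on $[-\Omega,\Omega]$.

Let $f_i$ be the density of $\pi_i*\mathcal N(0,1)$. Fourier inversion gives $\|f_0-f_1\|_\infty\le e^{-\Omega^2/2}$. For small $c_1$, we have $t\le1$ and both densities have first absolute moment at most 3. Splitting the integral at $|x|=e^{\Omega^2/4}$ gives $\int|f_0-f_1|\le8e^{-\Omega^2/4}$. The laws of $Y$ under the product priors $\pi_0^{\otimes M}$ and $\pi_1^{\otimes M}$ are therefore within distance $4Me^{-\Omega^2/4}=\varepsilon/3$.

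Under $\pi_1^{\otimes M}$, condition on $y$, the additional noise and the compound Poisson parts. Each $\theta_v$ is then Gaussian with variance $t/(1+t)\ge t/2$. An interval shorter than $\varepsilon^2\sqrt t/3$ covers it with conditional probability at most $\varepsilon^2/3$.

Let $\mathcal A$ be the event that at most $(q+\varepsilon)M$ intervals are this short. As in the proof of Theorem 3, $\mathcal A$ has probability at least $1-\alpha-\varepsilon/3$ under $\pi_1^{\otimes M}$. It thus has probability at least $1-\alpha-2\varepsilon/3$ under $\pi_0^{\otimes M}$.

For small $c_1$, Markov's inequality gives $\pi_0^{\otimes M}(2d\|\theta\|_{\ell_1}>MV)\le\varepsilon/3$. Some $\Gamma\in\mathcal T(V)$ therefore has $P_{\Gamma,\Sigma}(\mathcal A)\ge1-\alpha-\varepsilon$. Finally, $t\ge cV/\sqrt{\log M}$. ∎

#### Proof of Proposition 1

Put $K=\lambda\sqrt n$, which we may assume exceeds a large constant. Let $\omega$ be the vector of bootstrap weights, normalized to sum to one. Given $\omega$, the resampled mean is $y=\theta+\|\omega\|g$ with $g\sim\mathcal N(0,I_M)$.

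The fit $\theta^*$ satisfies $y-\theta^*=\lambda Dz$, where $z$ is a subgradient of the $\ell_1$ norm at $D^\top\theta^*$. In particular, $|\theta_v^*-y_v|\le2d\lambda$. For a vertex set $S$ with edge boundary $\partial S$, the same identity gives
$$
\lambda|\partial S|-\sum_{v\in S}y_v\ \ge\ -\sum_{v\in S}\theta_v^*\ \ge\ -\sum_v\max(\theta_v^*,0),
$$
with equality throughout at $S^*=\{v:\theta_v^*>0\}$. So $S^*$ minimizes the left side. This is the standard level-set property of TV denoising [23].

Since $\mathbb E\|\omega\|^2\le2/n$, we have $\|\omega\|/\lambda\le K^{-1/2}$ with probability at least $1-2/K$. For such $\omega$, the set $S^*$ contains the complement of $R$ except with probability at most $M^{1-K/2}$. When it does, the spins $2\cdot\mathbf 1_{S^*}-1$ on $R$ form the ground state of the random field Ising model with unit couplings, plus boundary condition and field $(\|\omega\|/\lambda)g$.

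We use Imbrie's theorem in the form given in [24, Theorem 1.1]. For $d\ge3$, on any cube with plus boundary condition and independent $\mathcal N(0,s^2)$ field, where $s\le c_d$, the ground state is negative at the center with probability at most $e^{-c_d/s^2}$. Plus-boundary ground states decrease as the domain grows. Enclosing $R$ in a cube centered at $v$ therefore yields
$$
P(\theta_v^*\le0)\le2/K+M^{1-K/2}+e^{-c_dK}\le C_d/K .
$$
The percentile interval can contain zero only if at least 2.5% of the bootstrap fits at $v$ are nonpositive. By Markov's inequality, this has probability at most $40\,P(\theta_v^*\le0)$. ∎
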